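\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}

\title{Staircase Approximations in Secure Logistic Regression Disclose a Determinantal Sample of the Private Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure protocols for logistic regression often replace the logistic function by something cheaper to evaluate. Fienberg, Hall and Nardi use an empirical distribution function whose $L$ thresholds are drawn by one of the parties. We ask what the optimizer of this approximation tells that party. It places $d$ covariate vectors exactly on thresholds, where $d$ is the number of coefficients, and a simple test recovers them. We develop two themes. (1) As $L$ grows, the disclosed records follow the determinantal law whose kernel is the logistic hat matrix, so the risk to a record is its leverage. We prove this for categorical designs, and for vertically partitioned samples of large size $n$, where slightly more than $\log_2(nL)$ correct bits per coefficient suffice. (2) With freshly dithered thresholds for each case the law is exact in finite samples, and shrinking the jumps only thins the sample. We also find the scale of output noise at which the fit, even if stopped early, becomes simulatable from the exact estimate. As a by-product, a single linear program draws an exact sample from any finite projection determinantal process.\\

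{\bf Keywords:} Determinantal point process; Disclosure risk; Leverage; Logistic regression; Secure multiparty computation.
\end{abstract}

\section{Introduction}

Organizations that cannot pool their records may still fit a model to them jointly by secure multi-party computation. Since nonlinear functions are expensive to evaluate securely, they usually settle for an approximation, and judge it by its distance from the exact fit. That distance says little about confidentiality. Feigenbaum et al.~\cite{feig} observed that an approximate answer can reveal things which the exact answer does not. It is therefore worth knowing, for a particular approximation, what is revealed and about whom.

We study the first protocol of Fienberg, Hall and Nardi~\cite{fhn}. It replaces $\sigma(a)=(1+e^{-a})^{-1}$ by the staircase
\begin{equation}\label{ecdf}
F_L(a)=L^{-1}\sum_{l=1}^L 1\{a\ge z_l\},
\end{equation}
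where party 2 draws the thresholds $z_l$ independently from the logistic distribution. The approximate log-likelihood is then piecewise linear. It is maximized at a vertex, where $d$ covariate vectors satisfy equations $x_i^T\beta=z_l$. Party 2 knows both $\beta$ and the thresholds. Can she read off these vectors, and whose are they?

Our first theme answers both questions as $L\to\infty$. She can read them off, and they form a determinantal sample in which each record appears with probability equal to its leverage in the sense of Pregibon~\cite{preg}. Neither a finer approximation nor a larger database reduces the number disclosed. Earlier attacks on logistic coefficients assume that the adversary knows all records but one~\cite{balle}, or sees a number of released estimates comparable to $n$~\cite{krs}. Attacks through the margin of an interpolating network~\cite{haim} have been proved to work for nearly orthogonal or univariate data~\cite{svs}. We know of no earlier guarantee of exact recovery from a single logistic fit with $d$ fixed, $n$ arbitrarily large, and none of the other party's entries known.

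The closest statistical work concerns least absolute deviations and quantile regression, whose fits interpolate $d$ observations. Bassett and Koenker~\cite{bk} write the density of the estimate as a sum over the interpolated subsets, and we borrow this method. Knight~\cite{knight} found the large sample law of the interpolated covariates, and the squared determinant in Theorem~\ref{thm:large} has the form known from that setting. There the kinks of the objective are independent continuous responses, one per case. Here all cases share a growing number of kinks, the responses are binary, and the database may be fixed.

Our second theme is that the determinantal law can hold without any limit or sampling model. An obvious repair is to give each case its own thresholds, or to make the jumps smaller. For a family of approximations which does both, we show that the disclosed set is \emph{exactly} determinantal given the estimate. The identity also bears on sampling. Gautier, Bardenet and Valko~\cite{gbv} use a linear program to draw a basis with probability proportional to its volume, and need a Markov chain to reach the squared volume. We reach the squared volume exactly with one linear program.

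We now fix notation. The $n\times d$ design matrix $X$ has rank $d$ and rows $x_i^T$, and $y\in\{0,1\}^n$. The log-likelihood $\ell$ has gradient $\nabla\ell(\beta)=\sum_i x_i\{y_i-\sigma(x_i^T\beta)\}$. For a fixed database we assume that its maximizer $\hat\beta$ exists, and put $\hat p_i=\sigma(x_i^T\hat\beta)$. The weight, information and hat matrices are
\[
W(\beta)=\mathrm{diag}\{\sigma'(x_i^T\beta)\},\qquad J(\beta)=X^TWX,\qquad H(\beta)=W^{1/2}XJ^{-1}X^TW^{1/2}.
\]
The leverage of case $i$ is $H_{ii}(\hat\beta)$. We write $X_S$ for the matrix of the rows in $S$, and $\gamma_A$ for the $N(0,A)$ density.

Section~\ref{sec:view} describes the attack and Section~\ref{sec:prim} collects two tools. Sections~\ref{sec:first} and~\ref{sec:second} take up the two themes. Section~\ref{sec:sec} treats simulation and early stopping, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:beyond} gives the sampler. The proofs are in Appendices~\ref{app:a}--\ref{app:c}.

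\subsubsection*{Setting}

Case $i$ uses a nondecreasing, right-continuous approximation $G_i$ to $\sigma$, whose discontinuities we call its \emph{thresholds}. In~\cite{fhn} every $G_i$ is $F_L$. The approximate objective and gradient are
\[
\tilde\ell(\beta)=\sum_i\Big\{y_ix_i^T\beta-\int_0^{x_i^T\beta}G_i(a)\,da\Big\},\qquad
\nabla\tilde\ell(\beta)=\sum_ix_i\{y_i-G_i(x_i^T\beta)\}.
\]
Let $\tilde\beta$ maximize the concave function $\tilde\ell$. This is the estimator whose accuracy is discussed in~\cite[Section 4.2]{fhn}. If there are ties we take the lexicographically largest maximizer. A case, or its row, is \emph{pinned} if $x_i^T\tilde\beta$ is one of its thresholds.

The constant step iteration of~\cite{fhn} need not converge to $\tilde\beta$, and we do not claim that it pins any case. Outputs which only meet the stopping rule of that paper are covered separately by Theorem~\ref{thm:stop}.

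\section{The View of the Threshold Holder}\label{sec:view}

A protocol is secure against a semi-honest party if her view can be simulated from her input and output~\cite{gold}. The view includes her own random draws, which for party 2 include the thresholds. We use nothing else from it, so our results apply however well the intermediate messages are protected.

For each case, party 2 has a list $\U_i$ of candidate rows, of norm at most $R$, which contains $x_i$. It might hold all combinations of the levels of the other party's variables. She receives a vector $\beta$ with $\|\beta-\tilde\beta\|_2\le\delta$, where $\delta$ allows for rounding and optimization error. She then runs the following \emph{threshold test}:
\begin{center}
report each $u\in\U_i$ for which $u^T\beta$ is within $R\delta$ of a threshold of case $i$.
\end{center}
Every pinned row is reported. Conversely, for a reported $u$, the number $u^T\tilde\beta$ is within $2R\delta$ of a threshold. The test costs one inner product and one binary search per candidate. It discloses covariates, not responses.

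\section{Primitives for the Analysis}\label{sec:prim}

\subsection{Determinantal Laws}

For a symmetric matrix $K$ with eigenvalues in $[0,1]$, the determinantal law $D_K$ is the law of a random set $S$ with $P(A\subseteq S)=\det K_{AA}$ for all $A$. Its probabilities are
\begin{equation}\label{dpp}
D_K(S)=|\det(K-E_S)|,
\end{equation}
where $E_S$ is diagonal, with ones outside $S$ and zeros on $S$; see~\cite{kt}. For the projection $K=H(\beta)$, the law is carried by sets of size $d$, and
\[
D_{H(\beta)}(S)=\frac{\det(X_S)^2\prod_{i\in S}\sigma'(x_i^T\beta)}{\det J(\beta)}.
\]
These numbers sum to one by the Cauchy--Binet formula.

\subsection{Certifying a Vertex}

Let $X_S$ be invertible. For $j\in S$, let $Q_j=[0,1)$ if the first nonzero entry in the corresponding column of $X_S^{-1}$ is positive, and $Q_j=(0,1]$ otherwise. The integer translates of the cube $Q_S=\prod_{j\in S}Q_j$ partition $\R^d$.

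\begin{lem}\label{lem:cert}
Let $v\in\R^d$. For $j\in S$, suppose that the functions $G_i$ with $x_i=x_j$ have total jump at least $g_j>0$ at $x_j^Tv$. If
\begin{equation}\label{cert}
\sum_ix_i\{y_i-G_i(x_i^Tv-)\}=\sum_{j\in S}\lambda_jg_jx_j\quad\text{for some }\lambda\in Q_S,
\end{equation}
then $\tilde\beta=v$. If moreover $\lambda\in(0,1)^d$, then $v$ is the only maximizer.
\end{lem}

\section{First Disclosure Law: Shared Thresholds}\label{sec:first}

In this section $G_i=F_L$ for all $i$, with thresholds independent of the data.

\subsection{Categorical Covariates}

Let the design consist of fixed distinct rows $x_1,\dots,x_k$, with row $x_j$ repeated $m_j$ times. The counts and responses are not random. They may be fixed or may vary with $L$, provided that $m_j/n\to\mu_j>0$ and $\hat\beta\to\beta_0$. We assume that the numbers $p_j=\sigma(x_j^T\beta_0)$ are distinct. Put $w_j=p_j(1-p_j)$ and
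\[
\I=\sum_j\mu_jw_jx_jx_j^T,\qquad C_{jj'}=\min(p_j,p_{j'})-p_jp_{j'},\qquad \Sigma=\sum_{j,j'}\mu_j\mu_{j'}C_{jj'}x_jx_{j'}^T.
\]
Party 2 knows only a fixed finite set $\U$ which contains the rows.

\begin{thm}\label{thm:cat}
Let $L\to\infty$ and $L\delta\to0$. With probability tending to one, exactly $d$ distinct rows are pinned, and the test reports these rows and no others. The set of pinned rows and the vector $\sqrt L(\tilde\beta-\hat\beta)$ converge jointly, in total variation, to independent limits. The first takes the value $S$ with probability
\[
\det(X_S)^2\prod_{j\in S}\mu_jw_j\Big/\det\I,
\]
and the second is $N(0,\I^{-1}\Sigma\I^{-1})$.
\end{thm}

For a fixed database, the probability that a row is disclosed thus tends to the total leverage of the cases which share it. No relation between $n$ and $L$ is required.

\subsection{Large Vertically Partitioned Databases}

The experiments of~\cite{fhn} have far more cases than thresholds, and we now cover this regime with all rows distinct. Let the cases be independent copies of $(x,y)$, where $x=(b,s)$ has law $P$ and $y$ follows the logistic model with parameter $\beta_0$.

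Party 1 holds $b$, which takes each value in a finite set $\B\subset\Z^{d_0}$ with positive probability. We assume that $\B$ generates the group $\Z^{d_0}$, as it does for an intercept and fully crossed indicators. Party 2 holds $s\in\R^{d-d_0}$, where $1\le d_0<d$. Given $b$, this vector has a continuous, compactly supported density. The last coordinate of $\beta_0$ is nonzero. The lists are $\U_i=\B\times\{s_i\}$. Put
\[
\nu(dx)=\sigma'(x^T\beta_0)P(dx),\qquad \I=\int xx^T\,\nu(dx).
\]

\begin{thm}\label{thm:large}
Let $n,L\to\infty$ with $\log L=o(n)$ and $nL\delta\to0$. With probability tending to one, exactly $d$ cases are pinned, and the test reports the true row for each of them and nothing else. Their rows, listed in order of index, converge in distribution to
\begin{equation}\label{vrs}
\frac{\det(x_1,\dots,x_d)^2}{d!\,\det\I}\,\nu(dx_1)\cdots\nu(dx_d).
\end{equation}
The same holds for the deterministic thresholds $z_l=\sigma^{-1}\{(l-\frac12)/L\}$.
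\end{thm}

Party 2 therefore learns every one of party 1's covariates for $d$ identified individuals. The last sentence shows that a public table of quantiles has the same defect. The law (\ref{vrs}) is the volume-rescaled law of~\cite{dwh}. Its intensity with respect to $P$ is the population leverage $\sigma'(x^T\beta_0)\,x^T\I^{-1}x$.

In both theorems the disclosed rows are linearly independent. Hence every indicator column equals one on at least one of them. A category with its own coefficient contributes a member to the disclosed set, however rare it is.

\section{Second Disclosure Law: Fresh Thresholds and Smaller Jumps}\label{sec:second}

One might blame the disclosure on the reuse of thresholds across cases, or on the roughness of (\ref{ecdf}). To examine both, let party 2 draw independent uniform variables $U_1,\dots,U_n$ on $[0,1)$. Fix $0<\kappa\le1$ and set
\begin{equation}\label{dither}
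G_i(a)=\sigma(a)+\frac{\kappa}{L}\Big(\frac12-\langle L\sigma(a)+U_i\rangle\Big),
\end{equation}
where $\langle\cdot\rangle$ is the fractional part. For $\kappa=1$ this is quantization with subtractive dither~\cite{schuch}. Like $F_L$, it is a staircase which takes $L$ comparisons to evaluate, but its error is at most $1/(2L)$. For $\kappa<1$ it is a mixture of that staircase with $\sigma$, in which jumps account for a fraction $\kappa$ of the rise.

\begin{thm}\label{thm:exact}
Take any database and any $L$ such that $\kappa/(2L)\le\hat p_i\le1-\kappa/(2L)$ for all $i$. Almost surely the maximizer $\tilde\beta$ is unique. It is distributed as the solution $v$ of
\begin{equation}\label{pert}
\nabla\ell(v)=\kappa L^{-1}X^TV,\qquad V\text{ uniform on }(-\tfrac12,\tfrac12)^n.
\end{equation}
Given $\tilde\beta$, the set $S$ of pinned cases has exactly the law $D_{\kappa H(\tilde\beta)}$. That is,
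\[
P(A\subseteq S\mid\tilde\beta)=\kappa^{|A|}\det H_{AA}(\tilde\beta)\quad\text{for all }A\subseteq\{1,\dots,n\}.
\]
If $\delta=0$ and the lists are countable, then almost surely the test reports the true row of each pinned case and nothing else.
\end{thm}

In particular $\E|S|=\kappa d$, whatever $n$ and $L$ are. The expected number of records lost is set by the share of the rise taken by jumps, and not by the accuracy of the approximation. Equation (\ref{pert}) has the form of objective perturbation~\cite{cm}, but the perturbation does not protect the pinned cases from the party who drew the $U_i$.

\section{Security Guarantees}\label{sec:sec}

We return to (\ref{ecdf}). Theorem~\ref{thm:cat} implies that the view of party 2 cannot be simulated even from the approximate output $\tilde\beta$. Take two fixed databases which satisfy its hypotheses, have the same $n$ and $\hat\beta$, and have no row in common; Section~\ref{sec:ex} gives such a pair. Let party 2 hold the same additive share of both. Applied to simulated thresholds, the test would identify the database from $\tilde\beta$ alone, with probability tending to one. This is impossible, because the two laws of $\sqrt L(\tilde\beta-\hat\beta)$ converge in total variation to nonsingular normal laws. The argument in~\cite[Section 6]{fhn} simulates the messages, and does not address this dependence between the output and the party's own draws.

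Two remedies suggest themselves: stopping early, and masking the low order digits as in~\cite{feig}. Fix a database, and let $\beta_L$ be any random vector with $\nabla\tilde\ell(\beta_L)=o_P(L^{-1/2})$. This includes $\tilde\beta$, and every output which meets the rule $\|\nabla\tilde\ell\|_2\le nR/L$ of~\cite[Lemma A.3]{fhn}. Suppose that the parties release $\beta_L+\tau\eta$, where $\eta$ is an independent, hidden standard normal vector and $\tau=\tau_L\ge0$. We leave aside the iteration counts, which~\cite{fhn} also releases.

\begin{thm}\label{thm:stop}
Let $L\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\tau\sqrt L\to0$, and that the database belongs to a known finite family of databases with an intercept. With probability tending to one, party 2 recovers $\hat\beta$ and the whole set $\{x_i^T\hat\beta:1\le i\le n\}$.
\item[(b)] If $\tau\sqrt L\to\infty$, then the total variation distance between the laws of $(z,\beta_L+\tau\eta)$ and $(z,\hat\beta+\tau\eta)$ tends to zero.
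\end{enumerate}
\end{thm}

When $u\mapsto u^T\hat\beta$ is one-to-one on the candidates, part (a) gives every distinct row. Early stopping alone therefore does not restore simulation from $\hat\beta$, and the noise must dominate the approximation error. Unlike the threshold test, the attack in (a) is an exhaustive search, and it may need $L$ very large compared with $n$.

\section{Illustrative Example}\label{sec:ex}

Table~\ref{tab} shows two databases with rows $(1,j)$ and $38$ cases each. In every group the proportion of successes is $2^j/(1+2^j)$, so both have $\hat\beta=(0,\log2)$ exactly.

In the first database the weights $m_jw_j$ are $1,2,4$, and $\det J(\hat\beta)=26$. By Theorem~\ref{thm:cat}, the pairs $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$ are disclosed with limiting probabilities $2/26$, $16/26$ and $8/26$. The smallest group, with four members, is disclosed in about $69\%$ of runs. The exact estimate cannot tell the two databases apart, while the test does so with probability tending to one.

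\begin{table}[h]
\centering
\begin{tabular}{|l|rrr|rr|}
\hline
 & \multicolumn{3}{c|}{Database 1} & \multicolumn{2}{c|}{Database 2}\\ \hline
Covariate $j$ & 0 & 1 & 2 & $-1$ & $-2$\\
Cases & 4 & 9 & 25 & 18 & 20\\
Successes & 2 & 6 & 20 & 6 & 4\\
Limiting disclosure probability & 9/13 & 5/13 & 12/13 & 1 & 1\\ \hline
\end{tabular}
\caption{Two databases with the same maximum likelihood estimate. The last line is calculated from Theorem~\ref{thm:cat}.}\label{tab}
\end{table}

\section{Beyond Logistic Regression}\label{sec:beyond}

The proof of the law in Theorem~\ref{thm:exact} uses only that $\sigma$ is smooth with positive derivative, and that (\ref{pert}) is solvable throughout the cube. It therefore applies to other canonical generalized linear models under the same solvability condition. For the identity mean function that condition always holds. Taking $y=0$ and $L=\kappa=1$, the function (\ref{dither}) becomes $\lfloor a+U_i\rfloor-U_i+\frac12$. This is the slope of a piecewise linear interpolant of $a^2/2$, so we obtain the following.

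\begin{thm}
Let $X$ be any real $n\times d$ matrix of rank $d$. Let $\Psi_i$ interpolate $a^2/2$ linearly between the nodes $\Z-U_i$. Almost surely $\sum_i\Psi_i(x_i^T\beta)$ has a unique minimizer $\tilde\beta$. The set of $i$ for which $x_i^T\tilde\beta$ is a node has size $d$, is independent of $\tilde\beta$, and equals $S$ with probability $\det(X_S)^2/\det(X^TX)$.
\end{thm}

By (\ref{pert}), $X\tilde\beta$ is distributed as a projection of $-V$, so $\|X\tilde\beta\|_2<\sqrt n/2$. Only $O(\sqrt n)$ pieces of each $\Psi_i$ are needed, and the minimization is a finite linear program. We make no claim that it is faster than the usual samplers. The proof partitions a torus into pieces whose volumes are proportional to squared determinants. McDonough~\cite{mcd} constructs a related tiling for a class of integer matrices.

\section{Conclusion}

We have shown that the optimizer of a staircase approximation to logistic regression hands a sample of the covariate vectors to whoever knows the thresholds, and we have identified the law of that sample. Leverage, a standard regression diagnostic, is here the probability of disclosure.

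Several questions remain. Our limit theorems keep $d$ fixed, give no rates, and treat the data and thresholds as real numbers. Generating the thresholds as secret shares would disable the test, but the law of the output would still depend on the design through $\Sigma$. We do not know how much it reveals about individuals in that case.

\appendix
\section{Theoretical Validity of the First Law}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Monotonicity gives $\int_a^{a+c}G_i\ge G_i(a-)c+\{G_i(a)-G_i(a-)\}\max(c,0)$. With $c=X_Sh$, equation (\ref{cert}) then yields
\[
\tilde\ell(v+h)-\tilde\ell(v)\le\sum_{j\in S}g_j\{\lambda_jc_j-\max(c_j,0)\}\le0.
\]
So $v$ is a maximizer. If $v+h$ is another, every term vanishes. Hence $c_j\le0$ when $\lambda_j<1$, and $c_j\ge0$ when $\lambda_j>0$. By the definition of $Q_S$, the vector $h=X_S^{-1}c$ is a sum of lexicographically nonpositive vectors. If $\lambda\in(0,1)^d$, then $c=0$.
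\end{proof}

In both theorems we add up the probabilities of disjoint events on which (\ref{cert}) holds. The sum tends to one, so no other configuration needs to be considered.

\subsection{Categorical Covariates}

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Fix $S\subseteq\{1,\dots,k\}$ with $X_S$ invertible, and distinct labels $(l_j)_{j\in S}$. There are $(1+o(1))L^d$ choices of labels. Define $v$ by $x_j^Tv=z_{l_j}$ for $j\in S$, and put $h=\sqrt L(v-\hat\beta)$. At each fixed point, the density of $h$ is
\begin{equation}\label{hd}
(1+o(1))\,L^{-d/2}|\det X_S|\prod_{j\in S}w_j.
\end{equation}
The other $L-d$ thresholds are independent of $h$. Let $\mathcal E$ be the event that (\ref{cert}) holds with $g_j=m_j/L$, and that none of these other thresholds is within $2R\delta$ of $u^Tv$ for any $u\in\U$. Almost surely the $k$ numbers $x_j^Tv$ are distinct. So on $\mathcal E$ we have $\tilde\beta=v$ and the pinned set is $S$. The events for different sets and labels are therefore almost surely disjoint.

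Fix $h$. The second condition in $\mathcal E$ has probability $1-O(L\delta)\to1$, and we condition on it. Let $N_j$ count the other thresholds below $x_j^Tv$, and put $Z_j=(N_j-L\hat p_j)/\sqrt L$. The $N_j$ are the cumulative sums of a multinomial vector whose $k+1$ cell probabilities have positive limits, and $\E Z_j\to w_jx_j^Th$. The local limit theorem for the multinomial, which follows from Stirling's formula, gives
\[
L^{k/2}P(Z=\zeta)-\varphi(\zeta)\to0
\]
uniformly over lattice points $\zeta$ in bounded sets. Here $\varphi$ is the normal density with mean $(w_jx_j^Th)_j$ and nonsingular covariance $C$.

Let $r_j\le d$ count the chosen thresholds below $x_j^Tv$. Since $X^Ty=\sum_jm_j\hat p_jx_j$, condition (\ref{cert}) reads
\[
\sum_{j=1}^km_jx_j(L\hat p_j-N_j-r_j)=\sum_{j\in S}\lambda_jm_jx_j,\qquad\lambda\in Q_S.
\]
This equation determines $\lambda+N_S$ from $N_{S^c}$. So for each $N_{S^c}$ exactly one integer vector $N_S$ satisfies the condition. For that vector $Z_S=AZ_{S^c}+o(1)$, uniformly on bounded sets, where $A$ is the linear map which solves $\sum_j\mu_jx_j\zeta_j=0$ for $\zeta_S$. Taking Riemann sums over growing bounded sets, we get
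\[
\liminf L^{d/2}P(\mathcal E\mid h)\ge\int_{\R^{k-d}}\varphi(A\zeta,\zeta)\,d\zeta=|\det X_S|\Big(\prod_{j\in S}\mu_j\Big)\gamma_\Sigma(\I h).
\]
The equality comes from computing the density at zero of $\sum_j\mu_jx_j\zeta_j$, which is $N(\I h,\Sigma)$ under $\varphi$. When $k=d$ the integral means $\varphi(0)$.

Multiply by (\ref{hd}) and sum over labels. On the union of the events $\mathcal E$, the pair $(S,h)$ has a sub-probability density $f_L$ with
\[
\liminf f_L(S,h)\ge f(S,h):=\det(X_S)^2\Big(\prod_{j\in S}\mu_jw_j\Big)\gamma_\Sigma(\I h).
\]
By Cauchy--Binet, $f$ has total mass $\det\I\int\gamma_\Sigma(\I h)\,dh=1$. Dominated convergence gives $\int(f-f_L)_+\to0$, and $\int f_L\le1$, so $f_L\to f$ in $L^1$. This proves the limit law, and shows that the union has probability tending to one.

On that union, a false report requires $|(u-x_j)^T\tilde\beta|\le2R\delta$ for some $j\in S$ and some $u\ne x_j$ in $\U$. This confines $h$ to finitely many slabs of width $O(\sqrt L\delta)$, whose probability tends to zero.
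\end{proof}

\subsection{Large Databases}

We first isolate what we need from the thresholds. Let $\Delta_l=\sigma(z_{(l+1)})-\sigma(z_{(l)})$.

\begin{lem}\label{lem:thr}
For all rational $0<\alpha<\alpha'<1$, in probability,
\begin{equation}\label{thr}
\|F_L-\sigma\|_\infty\to0,\qquad \max_{r\in\Z}\Big|\sum_{\alpha L\le l<\alpha'L}(\Delta_l-L^{-1})e^{2\pi\ii rl/L}\Big|\to0.
\end{equation}
\end{lem}
\begin{proof}
The first limit is the Glivenko--Cantelli theorem. For the second, write $\Delta_l=T_l/(T_0+\dots+T_L)$ with independent standard exponential $T_l$. Replacing the denominator by $L$ changes all the sums by $o_P(1)$, uniformly in $r$. Each sum then has fourth absolute moment $O(L^{-2})$, and there are only $L$ residues $r$.
\end{proof}

By passing to subsequences and conditioning, we may take the thresholds to be deterministic and distinct, and to satisfy (\ref{thr}). The quantile thresholds also satisfy it.

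Write $x=(x',x_d)$, and let $f$ be the density of $P$ with respect to counting measure times Lebesgue measure. For $v=(v',v_d)$ near $\beta_0$, define a measure $\rho_{v,a}$ on the hyperplane $x^Tv=a$ by
\[
\int\phi\,d\rho_{v,a}=|v_d|^{-1}\int(\phi f)\Big(x',\frac{a-x'^Tv'}{v_d}\Big)\,dx',\qquad\text{and put}\quad\nu_{L,v}=L^{-1}\sum_l\rho_{v,z_l}.
\]
For continuous $\phi$ this integral is bounded, continuous in $(v,a)$, and zero for large $|a|$. So (\ref{thr}) implies that $\nu_{L,v}\to\nu$ weakly as $L\to\infty$ and $v\to\beta_0$.

The concave function $n^{-1}\E\tilde\ell$ converges locally uniformly to $n^{-1}\E\ell$ plus a constant. Hence it has a maximizer $\beta^*\to\beta_0$, at which its gradient $M(v)=\E[x\{y-F_L(x^Tv)\}]$ vanishes. Differentiating the limit of integration in $x_d$ shows that $M$ has derivative $-\int xx^Td\nu_{L,v}$. From now on $v=\beta^*+h/\sqrt n$, so that
\begin{equation}\label{mean}
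\sqrt n\,M(v)\to-\I h\quad\text{uniformly for bounded }h.
\end{equation}

The scores $\xi_i=x_i\{y_i-F_L(x_i^Tv)\}$ lie in the group $\Gamma=L^{-1}\Z^{d_0}\times\R^{d-d_0}$. Let $\chi$ be $L^{-d_0}$ times the product of counting and Lebesgue measure on $\Gamma$. Call case $i$ \emph{clear} if $u^Tv$ is more than $2R\delta$ from every threshold, for all $u\in\U_i$. Each $(b,s)^Tv$ with $b$ fixed has a bounded density. So a case fails to be clear with probability $O(L\delta)=o(1/n)$.

\begin{lem}\label{lem:llt}
Given that cases $d+1,\dots,n$ are clear, the sum $\sum_{i>d}\xi_i$ has $\chi$-density
\[
(1+o(1))\,n^{-d/2}\gamma_\I(\I h),
\]
uniformly when $h$ and the argument of the density are bounded.
\end{lem}
\begin{proof}
It is enough to treat a convergent sequence of values of $h$. Let $\psi$ be the characteristic function of one score, given that the case is clear. The density at $\omega$ is
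\[
(2\pi)^{-d}\int_\Theta\psi(\theta)^{n-d}e^{-\ii\theta^T\omega}\,d\theta,\qquad\Theta=[-\pi L,\pi L]^{d_0}\times\R^{d-d_0},
\]
where integrability is checked below. The score is bounded, its mean is $M(v)+o(1/n)$, and its covariance tends to $\I$. So $|\psi(\theta)|\le e^{-c\|\theta\|^2}$ on some ball $\|\theta\|\le\epsilon$. By (\ref{mean}) and dominated convergence, this ball contributes the stated main term.

Since the covariates are bounded, the residual $y-F_L(x^Tv)$ stays away from zero. The pair formed by $b$ and the residual takes $O(L)$ values. Hence one score has $\chi$-density $O(L^{d_0+1})$, and Plancherel's identity gives $\int_\Theta|\psi|^2=O(L^{d_0+1})$. As $\log L=o(n)$, it remains to prove that
\begin{equation}\label{cramer}
\limsup\ \sup\{|\psi(\theta)|:\theta\in\Theta,\ \|\theta\|\ge\epsilon\}<1.
\end{equation}
Here we may drop the conditioning, which changes $\psi$ by $o(1)$ uniformly.

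Suppose that $|\psi(\theta)|\to1$ along a sequence of such points $\theta=(\theta_b,\theta_s)$. Averaging over $y$ first gives $|\psi(\theta)|\le1-c\,\E(1-\cos\theta^Tx)$. Thus $\E[e^{\ii\theta^Tx}\mid b]\to1$ for every $b\in\B$. Since $s$ has a conditional density, $\theta_s\to0$. Since $\B$ generates $\Z^{d_0}$, it follows that $\theta_b=2\pi q+o(1)$ for integer vectors $q$ with $0<\|q\|_\infty<L$. For the same reason some $b\in\B$ has $r=q^Tb\not\equiv0\pmod L$. We pass to a subsequence on which this $b$ is constant, and reduce $r$ so that $0<|r|\le L/2$. The scores are bounded, so $|\psi(2\pi q,0)|\to1$ as well.

On the event that the categorical part equals $b$, the variable $\sigma(x^Tv)$ has a sub-probability density. By continuity, this is at least some $c>0$ on a neighborhood of a rational interval $[\alpha,\alpha']$, for all $v$ near $\beta_0$. For $\alpha L\le l<\alpha'L$, this event and $F_L(x^Tv)=l/L$ therefore occur together with probability at least $c\Delta_l$. Summing over these $l$ and using (\ref{thr}),
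\[
1-|\psi(2\pi q,0)|\ge c\Big(\sum_l\Delta_l-\Big|\sum_l\Delta_le^{-2\pi\ii rl/L}\Big|\Big)
=c\Big(\alpha'-\alpha-\Big|\frac1L\sum_le^{-2\pi\ii rl/L}\Big|\Big)+o(1).
\]
The last modulus is at most $1/(2|r|)$. For fixed $r$ it tends to $|\sin\{\pi r(\alpha'-\alpha)\}|/(\pi|r|)$, which is less than $\alpha'-\alpha$. So the right side stays away from zero. This contradiction proves (\ref{cramer}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Take $S=\{1,\dots,d\}$ and labels $l_1,\dots,l_d$, now allowing repeats. When $X_S$ is invertible, define $v$ by $x_j^Tv=z_{l_j}$. With $x_1',\dots,x_d'$ held fixed, the map $v\mapsto(x_{jd})_{j\le d}$ has derivative $-X_S/v_d$, and is one-to-one where $X_S$ is invertible. So near $\beta_0$ the joint law of $(x_1,\dots,x_d,v)$ is
\begin{equation}\label{rice}
|\det X_S|\prod_{j\le d}\rho_{v,z_{l_j}}(dx_j)\,dv.
\end{equation}

Let $\mathcal E$ be the event that all other cases are clear and that (\ref{cert}) holds with $g_j=1/L$. As before, these events are disjoint for different sets and labels. Condition (\ref{cert}) asks that $\sum_{i>d}\xi_i$ lie in a translate of $\Pi=L^{-1}X_S^TQ_S$ by a bounded element of $\Gamma$.

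The translates of $\Pi$ by integer combinations of the vectors $x_j/L\in\Gamma$ partition $\R^d$, and all have the same $\chi$-measure. The $\chi$-measure of a large cube is asymptotic to its volume. Hence $\chi(\Pi)=L^{-d}|\det X_S|$. Lemma~\ref{lem:llt} now shows that, given the first $d$ cases, $\mathcal E$ has probability
\begin{equation}\label{pe}
(1+o(1))\,L^{-d}|\det X_S|\,n^{-d/2}\gamma_\I(\I h),
\end{equation}
uniformly for bounded $h$.

Multiply (\ref{rice}) by (\ref{pe}), use $dv=n^{-d/2}dh$, and sum over the labels and the $\binom nd$ sets. On the union of the events $\mathcal E$, and for bounded $h$, the pinned rows and $h$ have the sub-probability law
\[
(1+o(1))\,\frac{\det(X_S)^2}{d!}\,\gamma_\I(\I h)\prod_{j\le d}\nu_{L,v}(dx_j)\,dh.
\]
On every ball in $h$, this converges weakly to the same expression with $\nu$ in place of $\nu_{L,v}$. The integral form of Cauchy--Binet gives $\int\det(X_S)^2d\nu^{\otimes d}=d!\det\I$, so the limit has total mass one. Letting the ball grow proves (\ref{vrs}), and shows that the union has probability tending to one.

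Clear cases produce no reports. A false report for a pinned case $j$ requires
\[
|z_{l_j}+(b-b_j,0)^Tv-z_l|\le2R\delta\quad\text{for some }l\text{ and some }b\ne b_j.
\]
For given labels, this confines $h$ to $O(L)$ slabs of width $O(\sqrt n\delta)$. By (\ref{rice}) and (\ref{pe}), each of the $L^d$ label vectors contributes a density $O(L^{-d})$ for $h$ on a fixed ball, after summing over the sets. The total probability on that ball is thus $O(L\sqrt n\delta)\to0$.
\end{proof}

\section{Theoretical Validity of the Second Law}\label{app:b}

We parametrize the dither by the pair $(S,V)$. The Jacobian turns out to be (\ref{dpp}).

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Omega=(-\frac12,\frac12)^n$. For $V\in\Omega$, the vector $q=\hat p-\kappa V/L$ lies in $(0,1)^n$. Equation (\ref{pert}) says that $v$ maximizes $q^TXv-\sum_i\log(1+e^{x_i^Tv})$. This function is strictly concave and tends to $-\infty$ at infinity. So there is a unique, smooth solution $v(V)$, with derivative $-\kappa L^{-1}J^{-1}X^T$.

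For each $S\subseteq\{1,\dots,n\}$ define $\Phi_S:\Omega\to(\R/\Z)^n$ by
\begin{equation}\label{phi}
\Phi_S(V)_i=-L\sigma(x_i^Tv)+1\{i\notin S\}(\tfrac12-V_i).
\end{equation}
Its derivative is $\kappa WXJ^{-1}X^T-E_S=W^{1/2}(\kappa H-E_S)W^{-1/2}$, with all matrices evaluated at $v$. By (\ref{dpp}), its absolute Jacobian is $D_{\kappa H(v)}(S)$. Let $\Omega_S$ be the open set where this is positive. If $\Omega_S$ is not empty, the rows of $X_S$ are independent, since $D_{\kappa H}(S)\le\det(\kappa H_{SS})$. If in addition $\kappa=1$, then $|S|=d$.

Suppose that $U=\Phi_S(V)$ with $V\in\Omega_S$. For $i\notin S$, the function $G_i$ is continuous at $x_i^Tv$, with value $\sigma(x_i^Tv)+\kappa V_i/L$. For $i\in S$, it jumps there between the values $\sigma(x_i^Tv)\pm\kappa/(2L)$, and $\sigma(x_i^Tv)+\kappa V_i/L$ lies strictly inside the jump. By (\ref{pert}), zero is a supergradient of $\tilde\ell$ at $v$, so $v$ is a maximizer. It is the only one. For $\kappa<1$ this follows from strict concavity, and for $\kappa=1$ from Lemma~\ref{lem:cert} with $\lambda_j=V_j+\frac12$.

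Consequently $U$ determines $v=\tilde\beta$, and then $S$ as the pinned set. It determines $V_{S^c}$ by (\ref{phi}), and finally $V_S$ by (\ref{pert}) and the independence of the rows of $X_S$. So each $\Phi_S$ is one-to-one on $\Omega_S$, and the images for different $S$ are disjoint. For Borel $A\subseteq\Omega$, a change of variables gives
\[
P\{U\in\Phi_S(A\cap\Omega_S)\}=\int_AD_{\kappa H(v(V))}(S)\,dV.
\]
With $A=\Omega$, the sum over $S$ is one. Hence almost every $U$ arises from exactly one pair $(S,V)$. In this pair $V$ is uniform, and given $V$ the set $S$ has law $D_{\kappa H(\tilde\beta)}$. This proves the distributional claims.

Finally, let $u\ne x_i$. By (\ref{phi}), a false report of $u$ for case $i$ requires
\[
L\{\sigma(u^Tv)-\sigma(x_i^Tv)\}+1\{i\notin S\}(\tfrac12-V_i)\in\Z.
\]
For $i\in S$ the left side is a nonconstant analytic function of $v$, and $v$ has a density. For $i\notin S$, moving $V$ along $y-\hat p\in\ker X^T$ fixes $v$ and changes $V_i$. In either case the event is null, and there are countably many such events.
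\end{proof}

\section{Theoretical Validity of the Noise Threshold}\label{app:c}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Let $B_L=\sqrt L(F_L-\sigma)$. By Donsker's theorem, $B_L$ converges weakly in the uniform norm to a Brownian bridge composed with $\sigma$. We have
\[
\nabla\ell(\beta_L)=\nabla\tilde\ell(\beta_L)+L^{-1/2}\sum_ix_iB_L(x_i^T\beta_L)=O_P(L^{-1/2}).
\]
Since $\nabla\ell$ is a diffeomorphism onto an open set containing zero, $\beta_L-\hat\beta=O_P(L^{-1/2})$. The distance in (b) is at most $\E\min(1,\|\beta_L-\hat\beta\|_2/\tau)$, which proves (b).

For (a), the continuity of the limit process and a Taylor expansion of $\nabla\ell$ give
\[
\beta_L+\tau\eta=\hat\beta-L^{-1/2}\sum_ac(a)B_L(a)+o_P(L^{-1/2}),\qquad c(a)=J(\hat\beta)^{-1}\sum_{i:\,x_i^T\hat\beta=a}x_i.
\]
Party 2 knows $B_L$. She evaluates the first two terms on the right for each database in the family, and chooses the one closest to the output. A database with the wrong $\hat\beta$ misses by a distance bounded away from zero. Consider one with the right $\hat\beta$ but a function $c'\ne c$. After multiplication by $\sqrt L$, it misses by $\sum_a\{c(a)-c'(a)\}B_L(a)+o_P(1)$. The values of a Brownian bridge at distinct interior points have a nonsingular covariance, so this converges to a normal vector with no atom at zero.

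With probability tending to one, the chosen database therefore has the true $\hat\beta$ and the true $c$. Because there is an intercept, $c(a)\ne0$ exactly when $a=x_i^T\hat\beta$ for some $i$.
\end{proof}

\end{document}
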